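# Minimax density estimation for stratified size-biased samples with arbitrary biasing functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doosti and Dewan (2010) studied a wavelet density estimator for stratified size-biased samples, treating the normalizing constants of the strata as known. We consider independent observations with unknown normalizing constants, arbitrary known biasing functions, and any number of strata of any sizes. Suppose that the log-density on $[0,1]^d$ lies in a Sobolev ball of order $s>d/2$. We prove that the sample and an explicit Gaussian linear model can simulate each other within total variation $\varepsilon$, after a change of the noise level by a factor depending only on $\varepsilon$ and the ball. Their minimax risks agree, up to constants independent of the design, for every closed convex symmetric subclass and every seminorm loss continuous on it. Both statements fail for $s\le d/2$, even if the log-density is bounded. As an application we find the minimax $L_p$ rate, $1\le p<\infty$, for $M$ equal disjoint strata of an interval and Hölder smoothness above $1/2$.

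**Key words and phrases:** Size-biased data, stratified sample, unknown normalizing constants, minimax risk, Le Cam deficiency, nonparametric density estimation.

## 1 Introduction

Estimation from size-biased data has been studied since Cox (1969). For one biased sample, Efromovich (2004) obtained sharp minimax results, and Chesneau (2010) and Wang *et al.* (2013) obtained rates for wavelet thresholding. Vardi (1985) and Gill *et al.* (1988) estimated the distribution function from a fixed number of biased samples, under a connectivity condition on the supports of the biasing functions.

Ramírez and Vidakovic (2010) proposed a wavelet density estimator for stratified samples. Doosti and Dewan (2010) studied its $L_p$ loss, for independent and for associated observations. They point out that the normalizing constants of the strata are unknown, although both analyses treat them as known.

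**Definition 1.1** *A design consists of known functions $g_1,\dots,g_M\ge0$ on $[0,1]^d$, with $0<\int g_m<\infty$, and integers $n_1,\dots,n_M\ge1$ with sum $N$. The experiment $\mathcal B$ consists of $N$ independent observations, $n_m$ of which have density $g_mf/\mu_m$. The density $f$ and the constants $\mu_m=\int g_mf$ are unknown.*

The question behind this literature is how well $f$ can be estimated from a given design. The unknown $\mu_m$ can decide the answer. There may be one of them for each observation, and when the supports are disjoint only the smoothness of $f$ identifies the masses of the strata. We show that the design acts through a single quadratic form.

**Definition 1.2** *Let $\nu^{(m)}$ be the probability measure with density proportional to $g_m$. The information form of the design is*
$$Q(u)=\sum_{m=1}^M n_m\operatorname{Var}_{\nu^{(m)}}(u).$$
*Write $f=e^\theta/\int e^\theta$ with $\int\theta=0$. In the Gaussian experiment $\mathcal G(Q)$ one observes $\sqrt{n_m}\,(\theta-\int\theta\,d\nu^{(m)})$ in standard white noise on $L_2(\nu^{(m)})$, independently for each $m$.*

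Here we compare $\mathcal B$ with $\mathcal G(Q)$ when $\theta$ lies in a Sobolev ball of order $s>d/2$. The comparison holds for every $N$, with constants that do not depend on the design. The biasing functions may vanish, be unbounded or have disjoint supports, and every stratum may consist of one observation.

The closest earlier results are of two kinds. Asymptotic equivalence with white noise was proved by Nussbaum (1996) for a direct sample, by Grama and Nussbaum (1998) for generalized linear models with a regular design, and by Reiß (2008) for multivariate Gaussian regression. See also Ray and Schmidt-Hieber (2018), who localize in an $L_4$ norm, as we do. These theorems are more precise than ours in their own settings, since they lose no constant factor, but they do not cover general biased designs. For paired comparisons of finitely many items, where $Q$ is a graph Laplacian, Shah *et al.* (2016) found the minimax rate in the Laplacian seminorm, and Hendrickx *et al.* (2019) related the Euclidean risk to graph resistance when every pair is compared many times. We know of no earlier result that is uniform over both designs and losses.

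Section 2 contains the notation and five lemmas. In Section 3 we prove the comparison of experiments and of minimax risks. We then derive formulas for the risk, compute the rate for disjoint strata, and show that the condition $s>d/2$ is sharp on the Sobolev scale.

## 2 Preliminaries

Let $H$ be the space of functions in the Sobolev space $H^s([0,1]^d)$ with integral zero. Denote its norm by $|\cdot|_s$ and its closed ball of radius $L$ by $\Theta_L$. Except in Theorem 3.4 we assume $s>d/2$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,s,L$.

The space $H$ embeds in a Hölder space $C^\alpha$ for some $\alpha>0$, and $\Theta_L$ is compact for uniform convergence. By Birman and Solomjak (1967), every subset of $\Theta_L$ has a $\delta$-net $\mathcal N$ in the uniform norm with
$$\log\operatorname{card}\mathcal N\le C\delta^{-d/s}.\tag{2.1}$$

Label the observations $Y_1,\dots,Y_N$, and let $\nu_i$ be the measure $\nu^{(m)}$ of the stratum of $Y_i$. The law of $Y_i$ is
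$$P_{i,\theta}=p_{i,\theta}\,\nu_i,\qquad p_{i,\theta}=e^\theta\Big/\int e^\theta d\nu_i,$$
and $c\le p_{i,\theta}\le C$ for $\theta\in\Theta_L$.

**Definition 2.1** *For two experiments with parameter set $\Theta_L$, the deficiency $\delta(\mathcal E,\mathcal F)$ is the infimum, over Markov kernels applied to the data of $\mathcal E$, of the supremum over $\theta$ of the total variation distance between the law of the output and the law of the data of $\mathcal F$.*

**Definition 2.2** *A pair $(\Theta,\|\cdot\|)$ is admissible if $\Theta\subset\Theta_L$ is closed, convex and symmetric about $0$, and $\|\cdot\|$ is a seminorm on its span whose restriction to $\Theta$ is continuous for uniform convergence. The minimax risk is*
$$R(\mathcal E)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\big(\mathbf E_\theta\|\hat\theta-\theta\|^2\big)^{1/2}.$$

Estimators may be randomized. We take them with values in $\Theta$, since passing to a nearest point at most doubles the error. All selections below are from compact sets and can be made measurably.

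For a suitable $s$ and $L$, the mean-zero functions in a Besov ball $B^r_{p,q}$ with $r>\max(d/2,d/p)$ form an admissible pair with any $L_{p'}$ norm, $1\le p'\le\infty$. Moreover, for $f_\theta=e^\theta/\int e^\theta$,
$$c\|\theta-\theta'\|_{p'}\le\|f_\theta-f_{\theta'}\|_{p'}\le C\|\theta-\theta'\|_{p'}.\tag{2.2}$$
Indeed, $\log f_\theta-\log f_{\theta'}$ differs from $\theta-\theta'$ by a constant. This constant equals $\int(\log f_\theta-\log f_{\theta'})$ and has modulus at most $C\|\theta-\theta'\|_1$. So results on $L_{p'}$ risks apply to the density itself.

We identify bounded quadratic forms on $H$ with operators, and write $I(u)=|u|_s^2$. The letter $W$ denotes standard white noise and $\xi$ a standard normal vector. For a bounded linear map $T$ from $H$ to a Hilbert space, the observation $T\theta+W$ has information form $|Tu|^2$. We use three standard facts.

**(F1)** If $|T_2u|\le|T_1u|$ for all $u$, then $T_2\theta+W$ can be generated exactly from $Z=T_1\theta+W$. Write $T_2=VT_1$ with $V$ a contraction, and take $VZ+(I-VV^*)^{1/2}W'$. Thus only the form matters, and we write $\mathcal G(Q')$ for the experiment with form $Q'$.

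**(F2)** The laws of $W+b$ and $W$ are within $|b|/2$ in total variation, and $\mathbf P(W+b\in S)\le e^{|b|^2/2}\,\mathbf P(W\in S)^{1/2}$.

**(F3)** If $P$ has Kullback–Leibler divergence $\mathrm{KL}$ from $P'$, their total variation distance is at most $\sqrt{\mathrm{KL}/2}$. Also $P(S)\le2P'(S)+2\,\mathrm{KL}$, because $\mathrm{KL}$ dominates the squared Hellinger distance.

The first lemma gives a preliminary estimator whose total fourth-power error does not grow with the number of observations. It applies the test sets of Yatracos (1985) at all scales simultaneously.

**Lemma 2.1** *Let $X_1,\dots,X_n$ be independent, where $X_i$ has density $h_{i,\theta}\le2$ with respect to a probability measure $\kappa_i$. Suppose $|h_{i,\theta}-h_{i,\theta'}|\le2\|\theta-\theta'\|_\infty$ on $\Theta_L$. For each $t\ge1$ there is an estimator $\tilde\theta\in\Theta_L$ such that, for every $\theta\in\Theta_L$, with probability at least $1-e^{-t}$,*
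$$\sum_{i=1}^n\int(h_{i,\tilde\theta}-h_{i,\theta})^4\,d\kappa_i\le Ct.$$

**Proof:** Regard $(h_{i,\theta})_i$ as one function $h_\theta$ on the disjoint union of the sample spaces, with the measure $\kappa=\sum\kappa_i$. For $j\ge1$ put $\delta_j=2^{-j}$, and take a $\delta_j/2$-net $\mathcal N_j$ of $\Theta_L$ as in (2.1). Let $\mathcal A_j$ consist of those sets $S=\{h_u-h_v>3\delta_j\}$, with $u,v\in\mathcal N_j$, for which
$$\kappa(S)\ge k_j:=C_1\delta_j^{-2}(2^{jd/s}+t).$$
Let $n(S)$ be the number of observations in $S$. Call $u\in\Theta_L$ acceptable if
$$\Big|n(S)-\int_Sh_u\,d\kappa\Big|\le\delta_j\kappa(S)/2\quad\text{for all }j\text{ and all }S\in\mathcal A_j.$$
Since $\operatorname{Var}n(S)\le2\kappa(S)$, Bernstein's inequality shows that the true $\theta$ violates a given constraint with probability at most $2\exp(-\delta_j^2k_j/18)$. For $C_1$ large, (2.1) and a union bound make $\theta$ acceptable with probability at least $1-e^{-t}$.

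Let $\tilde\theta$ be an acceptable point, or $0$ if there is none. Suppose $\theta$ is acceptable, and let $u,v\in\mathcal N_j$ approximate $\theta,\tilde\theta$. On $S=\{h_u-h_v>3\delta_j\}$ we have $h_\theta-h_{\tilde\theta}>\delta_j$. Both points are acceptable, so $S\notin\mathcal A_j$, that is, $\kappa(S)<k_j$. The set $S$ contains $\{h_\theta-h_{\tilde\theta}>5\delta_j\}$. By symmetry, $\kappa\{|h_\theta-h_{\tilde\theta}|>5\delta_j\}\le2k_j$. Since $d/s<2$,
$$\int(h_\theta-h_{\tilde\theta})^4d\kappa\le\sum_{j\ge1}(10\delta_j)^4\,2k_j\le Ct.\qquad\square$$

Given pairs $(x_i,x_i')$, $i\le n$, of points of the cube, define $D:H\to\mathbf R^n$ by $D_iu=u(x_i)-u(x_i')$, and put $\hat Q(u)=|Du|^2$. Part (a) of the next lemma uses the argument of Rudelson (1999).

**Lemma 2.2** *Let the pairs be random and independent, and put $\bar Q=\mathbf E\hat Q$.*

*(a) For $t\ge1$, with probability at least $1-e^{-t}$, we have $|\hat Q(u)-\bar Q(u)|\le\frac12\bar Q(u)+Ct|u|_s^2$ for all $u$.*

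*(b) For $\varepsilon\in(0,1)$ there is $K=K(d,s,\varepsilon)$ such that $\hat Q\le K\bar Q+\varepsilon I$ with probability at least $1-\varepsilon$.*

**Proof:** (a) Let $T=\{u:\bar Q(u)+\lambda|u|_s^2\le\lambda\}$, a subset of the unit ball, and let $V=\sup_T|\hat Q-\bar Q|$. For $u,v\in T$,
$$\sum_i\big((D_iu)^2-(D_iv)^2\big)^2\le16\|u-v\|_\infty^2(\lambda+V).$$
Given the pairs, the Rademacher process $\sum_i\pm(D_iu)^2$ is therefore subgaussian for the metric $4(\lambda+V)^{1/2}\|u-v\|_\infty$, and it vanishes at $0$. By Dudley's inequality, the $L_t$ norm of its supremum is at most a constant times the sum of the entropy integral and $\sqrt t$ times the diameter (Vershynin (2018), Theorem 8.1.6). The integral converges by (2.1).

Symmetrization now gives $\|V\|_{L_t}\le C\sqrt t\,(\lambda+\|V\|_{L_t})^{1/2}$, and hence $\|V\|_{L_t}\le C(\sqrt{t\lambda}+t)$. Take $\lambda$ to be a large multiple of $t$. Then $\mathbf P(V>\lambda/2)\le e^{-t}$ by Markov's inequality, and (a) follows by homogeneity.

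(b) Fix $s'\in(d/2,s)$. By (a) for $s'$, there is $\lambda=\lambda(d,s,\varepsilon)$ such that $\hat Q\le2\bar Q+\lambda|\cdot|_{s'}^2$ with probability at least $1-\varepsilon/2$. Let $T=\{u:|u|_s\le1,\ \bar Q(u)\le a\}$. By compact embedding, $T$ contains a $\delta$-net for $|\cdot|_{s'}$ of size at most $k=k(d,s,\delta)$. By Markov's inequality, $\hat Q\le2ka/\varepsilon$ on this net with probability at least $1-\varepsilon/2$. On both events,
$$\sup_T\hat Q\le4ka/\varepsilon+16a+2\lambda\delta^2.$$
Choose $\delta$ and then $a$ to make this at most $\varepsilon$. Homogeneity gives (b) with $K=\varepsilon/a$. $\square$

**Lemma 2.3** *There is an integer $\ell=\ell(d,s)\ge1$ with the following property. For any pairs, let $G=DD^*$ and $A=(G(I+G)^{-1})^{1/2}$, and let $e_i$ be the coordinate vectors of $\mathbf R^n$. Then*
$$|(I-A)Du|\le|u|_s,\qquad\sum_i|Ae_i|^{2\ell}\le C.$$

**Proof:** The first bound follows from $x(1-\sqrt{x/(1+x)})^2\le x/(1+x)^2\le1$ for $x\ge0$.

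Put $v_i=D^*e_i$ and $\tau_i=|Ae_i|^2=\langle v_i,(I+D^*D)^{-1}v_i\rangle$. For a set $S$ of $k$ indices, let $T=\sum_{i\in S}v_i\otimes v_i\le D^*D$. Let $F$ be spanned by the evaluation functionals at the centres of a regular grid of $j^d$ cubes. The Hölder embedding gives $\operatorname{dist}(v_i,F)\le Cj^{-\alpha}$. Computing the trace on $F$ and on $F^\perp$,
$$\sum_{i\in S}\tau_i\le\operatorname{tr}T(I+T)^{-1}\le j^d+Ckj^{-2\alpha}.$$
Take $j=\lceil k^{1/(d+2\alpha)}\rceil$. It follows that the $k$th largest $\tau_i$ is at most $Ck^{-2\alpha/(d+2\alpha)}$. Any $\ell>(d+2\alpha)/(2\alpha)$ will do. $\square$

The next lemma produces nearly Gaussian data. Its proof uses higher-order integration by parts in the manner of Fathi (2021). Let $\gamma$ be the standard normal law and $\mathrm{He}_k$ the monic Hermite polynomials. Fix a smooth compactly supported function $q$ with $|q|\le1/2$ and
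$$\int q\,\mathrm{He}_1\,d\gamma=c_0>0,\qquad\int q\,\mathrm{He}_k\,d\gamma=0\quad(k=0,2,3,\dots,\ell+1).$$
Such a $q$ exists because these functionals are linearly independent on $C_c^\infty$.

**Lemma 2.4** *Let $Z_1,\dots,Z_n$ be independent with laws $(1+\beta_iq)\gamma$, where $|\beta_i|\le1$. Let $B$ be a symmetric matrix with $\|B\|\le1/2$. Put $U=BZ+(I-B^2)^{1/2}\xi$, with $\xi$ independent of $Z$. Then*
$$\mathrm{KL}\big(\mathrm{law}(U),\,N(c_0B\beta,I)\big)\le C\sum_i\big(|Be_i|^{2\ell+2}+\|B\|^4\beta_i^4\big).$$

**Proof:** The vector $U$ has a smooth positive density $p$. Put $\psi(x)=\nabla\log p(x)+x-c_0B\beta$. By the Gaussian logarithmic Sobolev inequality (Gross (1975)), the divergence is at most $\frac12\mathbf E|\psi(U)|^2$.

Write $a_i=Be_i$ and $\Sigma=(I-B^2)^{1/2}$. For a smooth compactly supported vector field $F$, let $F_i=\langle a_i,F(U)\rangle$, and let $\partial_i$ denote differentiation in $Z_i$. Integrating by parts, first in $x$ and then in $\xi$,
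$$\mathbf E\langle\psi(U),F(U)\rangle=\mathbf E\big[\langle U-c_0B\beta,F(U)\rangle-\operatorname{div}F(U)\big]=\sum_i\mathbf E\big[(Z_i-c_0\beta_i)F_i-\partial_iF_i\big].\tag{2.3}$$
For a test function $h$ of one variable,
$$\int\big[(z-c_0\beta_i)h-h'\big](1+\beta_iq)\,d\gamma=\beta_i\int(q'-c_0)h\,d\gamma-c_0\beta_i^2\int qh\,d\gamma.$$

The Hermite expansion of $q'-c_0$ contains only degrees at least $\ell+1$, and that of $q$ only degrees at least $1$. Since $\int\mathrm{He}_kh\,d\gamma=\int\mathrm{He}_{k-1}h'\,d\gamma$, there are fixed $t_1,t_2\in L_2(\gamma)$ such that
$$\int(q'-c_0)h\,d\gamma=\int t_1h^{(\ell)}d\gamma,\qquad\int qh\,d\gamma=\int t_2h'\,d\gamma,\qquad\int t_1\,d\gamma=0.$$
Put $T_{ji}=t_j(Z_i)/(1+\beta_iq(Z_i))$. Then $\mathbf ET_{ji}^2\le C$ and $\mathbf ET_{1i}=0$. The $i$th term of (2.3) equals
$$\beta_i\mathbf E[T_{1i}\partial_i^\ell F_i]-c_0\beta_i^2\,\mathbf E[T_{2i}\partial_iF_i].$$

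Differentiating $F_i$ in $Z_i$ is the same as differentiating it in $\xi$ along $b_i=\Sigma^{-1}a_i$. Integration by parts in $\xi$ thus turns (2.3) into $\mathbf E\langle V_1+V_2,F(U)\rangle$, where
$$V_1=\sum_{i:\,a_i\ne0}\beta_iT_{1i}\,|b_i|^\ell\,\mathrm{He}_\ell\big(\langle b_i,\xi\rangle/|b_i|\big)\,a_i,\qquad V_2=-c_0B\operatorname{diag}(\beta_i^2T_{2i})B\Sigma^{-1}\xi.$$
Hence $\psi(U)=\mathbf E[V_1+V_2\mid U]$.

The $T_{1i}$ are centred, independent of each other and independent of $\xi$. The terms of $V_1$ are therefore orthogonal, and $\mathbf E|V_1|^2\le C\sum|a_i|^{2\ell+2}$. Taking the Hilbert–Schmidt norm of the matrix in $V_2$ gives $\mathbf E|V_2|^2\le C\|B\|^4\sum\beta_i^4$. $\square$

The last lemma records two familiar devices, the intersection rule of Lepski (1990) and majority voting.

**Lemma 2.5** *Let $(\Theta,\|\cdot\|)$ be admissible. All probability bounds below are uniform over $\Theta$.*

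*(a) Suppose an experiment has estimators with $\mathbf P(\|\hat\theta_j-\theta\|>\rho_j)\le\pi_j$, where $\rho_j\uparrow\infty$. Then it has one estimator with $\mathbf P(\|\hat\theta-\theta\|>2\rho_j)\le\sum_{k\ge j}\pi_k$ for all $j$.*

*(b) Let $\Lambda\ge1$ and $\rho>0$. Suppose $\mathcal G(\Lambda Q)$ has an estimator with $\mathbf P(\|\hat\theta-\theta\|>\rho)\le1/4$. Then, for $t\ge1$ and $0<\eta\le1$, $\mathcal G(\eta^2Q)$ has an estimator with $\mathbf P(\|\hat\theta-\theta\|>C\rho\sqrt{\Lambda t}/\eta)\le e^{-t}$. Also $R(\mathcal G(Q))\le C\rho\sqrt\Lambda$.*

**Proof:** (a) Let $B_j=\{u\in\Theta:\|u-\hat\theta_j\|\le\rho_j\}$, which equals $\Theta$ for large $j$. Choose $\hat\theta$ in the first nonempty set $\bigcap_{k\ge j}B_k$. If $\theta\in B_k$ for all $k\ge j$, then $\theta$ and $\hat\theta$ both lie in $B_j$.

(b) Put $k=\lceil8t\rceil$ and $a=\eta/\sqrt{k\Lambda}$. By (F1), we can generate $k$ independent copies of $\mathcal G(\Lambda Q)$ at the parameter $a\theta\in\Theta$. Apply the given estimator to each copy and divide by $a$. By Hoeffding's inequality, more than half of the results are within $\rho/a$ of $\theta$ with probability at least $1-e^{-k/8}$. On that event, any point of $\Theta$ within $\rho/a$ of more than half of them is within $2\rho/a$ of $\theta$. The last assertion follows from (a), with $\eta=1$ and $t=1,2,\dots$. $\square$

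## 3 Main Results

We begin with the comparison of experiments.

**Theorem 3.1** *Let $s>d/2$ and $L,\varepsilon>0$. There is $\Lambda=\Lambda(d,s,L,\varepsilon)\ge1$ such that, for every design and with parameter set $\Theta_L$,*
$$\delta\big(\mathcal B,\mathcal G(Q/\Lambda)\big)\le\varepsilon\qquad\text{and}\qquad\delta\big(\mathcal G(\Lambda Q),\mathcal B\big)\le\varepsilon.$$

**Proof:** *From the sample to the Gaussian experiment.* Fix $t\ge1$ and $0<\eta\le1/2$. For a constant $c_2\in(0,1]$ chosen below, let $G_\theta$ be the law of the data in $\mathcal G(c_2\eta^2Q)$. We construct a randomized statistic $X$ such that, for all $\theta\in\Theta_L$ and all measurable $S$,
$$|\mathbf P_\theta(X\in S)-G_\theta(S)|\le2e^{-t}+C\eta\sqrt t,\tag{3.1}$$
$$\mathbf P_\theta(X\in S)\le2e^{C\eta^2t}G_\theta(S)^{1/2}+C\eta^4t+2e^{-t}.\tag{3.2}$$
The first assertion follows from (3.1) by choosing $t$ and then $\eta$. Inequality (3.2) is needed for Theorem 3.2.

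*Step 1: removing the normalizing constants.* We combine artificial observations, as in Gutmann and Hyvärinen (2012), with conditioning on an unordered pair, as in Kalbfleisch (1978). Draw independent $Y_i'\sim\nu_i$ and independent fair signs $\epsilon_i$. Let $(x_i,x_i')$ be $(Y_i,Y_i')$ if $\epsilon_i=1$, and $(Y_i',Y_i)$ otherwise. With respect to $\nu_i\otimes\nu_i$, the joint density is $p_{i,\theta}(x)/2$ at $\epsilon_i=1$ and $p_{i,\theta}(x')/2$ at $\epsilon_i=-1$. Given the pairs, the signs are therefore independent with means $\tanh(D_i\theta/2)$.

Since $p_{i,\theta}\ge c$, we have $\bar Q\ge cQ$. By Lemma 2.2(a), there is $c_1>0$ such that
$$\Omega_1=\{\hat Q+tI\ge c_1Q\}$$
has probability at least $1-e^{-t}$. This event is determined by the pairs.

*Step 2: a preliminary estimate.* A stratum of size one cannot be split into subsamples. We split each sign instead, by the data fission of Leiner *et al.* (2025). Let $\epsilon_i'=\epsilon_i\zeta_i$, where the $\zeta_i$ are independent signs with $\mathbf P(\zeta_i=\pm1)$ proportional to $e^{\pm1}$. Given the pairs, the $\epsilon_i'$ are independent with means $\tanh(1)\tanh(D_i\theta/2)$.

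Apply Lemma 2.1 to the $\epsilon_i'$, conditionally on the pairs, with $\kappa_i$ uniform on $\{\pm1\}$. Put $\Delta=D(\theta-\tilde\theta)$. The derivative of $\tanh$ is bounded below on bounded sets, so
$$\Omega_2=\Big\{\sum_i\Delta_i^4\le Ct\Big\}$$
has probability at least $1-e^{-t}$.

Let $\mathcal F$ be generated by the pairs and the $\epsilon_i'$. By Bayes' formula, given $\mathcal F$ the $\epsilon_i$ are independent with means $\tanh(D_i\theta/2+\epsilon_i')$.

*Step 3: linearization.* Put
$$m_i=\tanh(D_i\tilde\theta/2+\epsilon_i'),\qquad w_i=\frac{2(\epsilon_i-m_i)}{1-m_i^2}.$$
Then $|w_i|\le K$ for a constant $K$. Draw $Z_i$ independently from the laws $(1+w_iq/K)\gamma$. Given $\mathcal F$, the $Z_i$ are independent with laws $(1+\beta_iq)\gamma$, where $\beta_i=\mathbf E[w_i\mid\mathcal F]/K$. Taylor's formula gives $K\beta_i=\Delta_i+O(\Delta_i^2)$. The $\Delta_i$ are bounded, so on $\Omega_2$
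$$\sum_i\beta_i^4\le Ct,\qquad|K\beta-\Delta|\le C\sqrt t.\tag{3.3}$$

*Step 4: the Gaussian output.* Take $A$ from Lemma 2.3, put $a=c_0\eta/K$, and form
$$U=\eta AZ+(I-\eta^2A^2)^{1/2}\xi+aAD\tilde\theta.$$
Apply Lemma 2.4 with $B=\eta A$, and use Lemma 2.3 and (3.3). On $\Omega_2$, the law of $U$ given $\mathcal F$ has divergence at most $C\eta^4t$ from $N(aD\theta+b,I)$, where
$$b=aA(K\beta-\Delta)-a(I-A)D\theta,\qquad|b|\le C\eta\sqrt t.$$

Append an independent white noise $W$ on $H$, and compare $(U,W)$ with the ideal observation
$$(aD\theta+\xi,\ a\sqrt t\,\theta+W).\tag{3.4}$$
On $\Omega_2$, the conditional law of $(U,W)$ has divergence at most $C\eta^4t$ from a translate of the law of (3.4). The translation has norm at most $C\eta\sqrt t$, because $|\theta|_s\le L$.

The information form of (3.4) is $a^2(\hat Q+tI)$. On $\Omega_1$ it dominates $c_2\eta^2Q$ for a suitable $c_2$. On that event, (F1) gives a kernel, depending only on the pairs and the design, which maps the law of (3.4) to $G_\theta$. Let $X$ be the result of applying this kernel to $(U,W)$, and define $X$ arbitrarily off $\Omega_1$. Applying (F2) and (F3) conditionally on $\mathcal F$, on the event $\Omega_1\cap\Omega_2$, proves (3.1) and (3.2).

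*From the Gaussian experiment to the sample.* Let $\sigma=\sqrt{\pi/2}$ and let $\Phi$ be the normal distribution function, so that $2\Phi(\sigma x)=1+x+O(x^2)$.

We first show how to simulate comparisons. Suppose that we draw independent pairs with $\bar Q\le kQ$, and that $\theta_0\in\Theta_L$ and $\varepsilon'>0$ are given. We claim that, for some $K'=K'(d,s,L,k,\varepsilon')$, the experiment $\mathcal G(K'Q)$ can produce conditionally independent signs with
$$\mathbf P(\text{sign}_j=1\mid\text{pairs})=\Phi\big(\sigma D_j(\theta-\theta_0)\big),\tag{3.5}$$
up to an error $\varepsilon'$ in the total variation of the joint law of pairs and signs.

Indeed, Lemma 2.2(b) gives $\hat Q\le KkQ+\varepsilon_1I$ with probability at least $1-\varepsilon_1$. On that event, (F1) generates $\sigma D\theta+\xi$ from $\mathcal G(\sigma^2KkQ)$ and an independent observation $\sigma\sqrt{\varepsilon_1}\,\theta+W$. By (F2), replacing the latter by pure noise costs at most $\sigma L\sqrt{\varepsilon_1}/2$. Subtract $\sigma D\theta_0$, take signs, and choose $\varepsilon_1$ small. This proves the claim.

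For $\Lambda$ large, split $\mathcal G(\Lambda Q)$ into two independent copies of $\mathcal G(\Lambda Q/2)$. We use the claim once with each copy.

For the first copy, draw $k$ pairs from $\nu_i\otimes\nu_i$ for every $i$, so that $\bar Q=2kQ$, and take $\theta_0=0$. Under (3.5), a pair with its sign has density $2\Phi(\pm\sigma(\theta(x)-\theta(x')))$ with respect to the product of $\nu_i\otimes\nu_i$ and the uniform law on signs. Lemma 2.1 gives an estimator $\tilde\theta$ such that $u=\theta-\tilde\theta$ satisfies
$$\sum_i\iint(u(y)-u(y'))^4\,\nu_i(dy)\nu_i(dy')\le Ct/k\tag{3.6}$$
with probability at least $1-e^{-t}-\varepsilon'$.

For the second copy, condition on $\tilde\theta$. Draw one pair from $P_{i,\tilde\theta}\otimes P_{i,\tilde\theta}$ for every $i$, so that $\bar Q\le CQ$, and take $\theta_0=\tilde\theta$. Output $x_i$ if its sign is positive, and $x_i'$ otherwise. Under (3.5) the outputs are independent. With respect to $P_{i,\tilde\theta}$, the $i$th output and the target law $P_{i,\theta}$ have the respective densities
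$$2\int\Phi\big(\sigma(u(y)-u(y'))\big)P_{i,\tilde\theta}(dy')\qquad\text{and}\qquad\Big(\int e^{u(y')-u(y)}P_{i,\tilde\theta}(dy')\Big)^{-1}.$$
Since $u$ is bounded, the second density is bounded below, and both are equal to
$$1+\int(u(y)-u(y'))P_{i,\tilde\theta}(dy')+O\Big(\int(u(y)-u(y'))^2P_{i,\tilde\theta}(dy')\Big).$$
When (3.6) holds, the $\chi^2$ divergences of the outputs from their targets thus sum to at most $Ct/k$. The same bound holds for the Kullback–Leibler divergence of the product laws.

The total error in variation is at most $2\varepsilon'+e^{-t}+C\sqrt{t/k}$. Choose $\varepsilon'$ and $t$, then $k$, and finally $\Lambda$. $\square$

Closeness in total variation does not by itself compare risks that tend to zero. Inequality (3.2) supplies the missing tail bound.

**Theorem 3.2** *Let $s>d/2$. There is $C=C(d,s,L)$ such that, for every design and every admissible pair $(\Theta,\|\cdot\|)$,*
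$$C^{-1}R(\mathcal G(Q))\le R(\mathcal B)\le C\,R(\mathcal G(Q)).$$

**Proof:** Let $\rho>R(\mathcal B)$. Some estimator in $\mathcal B$ has error above $\sqrt8\rho$ with probability at most $1/8$. By Theorem 3.1 with $\varepsilon=1/16$, some estimator in $\mathcal G(\Lambda Q)$ has error above $\sqrt8\rho$ with probability at most $1/4$. Lemma 2.5(b) gives $R(\mathcal G(Q))\le C\rho$.

Now let $\rho>R(\mathcal G(Q))$. Some estimator in $\mathcal G(Q)$ has error above $2\rho$ with probability at most $1/4$. For $j\ge1$ put $t_j=12j$ and $\eta_j=2^{-j}\eta_0$, where $\eta_0\le1$ satisfies $C\eta_0^2\le1/4$ for the constant in (3.2). By Lemma 2.5(b), $\mathcal G(c_2\eta_j^2Q)$ has an estimator whose error exceeds $\rho_j=C\sqrt j\,2^j\rho$ with probability at most $e^{-t_j}$.

Apply this estimator to the statistic $X$ built with $(t_j,\eta_j)$. By (3.2), its error exceeds $\rho_j$ with probability at most
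$$2e^{-t_j/4}+C\eta_j^4t_j+2e^{-t_j}\le Cj\,16^{-j}.$$
Lemma 2.5(a) combines these into one estimator in $\mathcal B$, for which
$$\mathbf E\|\hat\theta-\theta\|^2\le4\rho_1^2+C\sum_{j\ge1}\rho_{j+1}^2\,j\,16^{-j}\le C\rho^2.\qquad\square$$

Theorem 3.2 transfers formulas for Gaussian linear models to every design. We write $\asymp$ for equality up to constants independent of the design, and put
$$\omega(Q)=\sup\{\|u\|:u\in\Theta,\ Q(u)\le1\}.$$

**Corollary 3.1** *Let $s>d/2$ and let $(\Theta,\|\cdot\|)$ be admissible.*

*(a) We always have $R(\mathcal B)\ge c\,\omega(Q)$. If $\|u\|=|\Psi(u)|$ for a linear functional $\Psi$, such as $\theta\mapsto\log(f(x)/f(y))$, then $R(\mathcal B)\asymp\omega(Q)$.*

*(b) For a fixed admissible pair and any sequence of designs, $R(\mathcal B)\to0$ if and only if $\omega(Q)\to0$.*

*(c) For $\Theta=\Theta_L$ and $L_2$ loss, with $J:H\to L_2$ the inclusion,*
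$$R(\mathcal B)^2\asymp\sup_{\Gamma\ge0,\ \operatorname{tr}\Gamma\le L^2}\operatorname{tr}\big[J\Gamma^{1/2}(I+\Gamma^{1/2}Q\Gamma^{1/2})^{-1}\Gamma^{1/2}J^*\big].$$

**Proof:** By Theorem 3.2 it suffices to consider the observation $Z=Q^{1/2}\theta+W$. For Gaussian models, formulas of types (a) and (c) are known; see Donoho (1994) and Pathak *et al.* (2024). We include the short arguments.

(a) The lower bound follows by testing $0$ against $u$, using (F2). For the upper bound, $\Psi$ is dominated by $\omega$ times the sum of $\sqrt Q$ and the gauge of $\Theta$. The Hahn–Banach theorem gives $\Psi=\langle h,Q^{1/2}\cdot\rangle+\Psi'$, with $|h|\le\omega$ and $|\Psi'|\le\omega$ on $\Theta$. Then $\langle h,Z\rangle$ has mean squared error at most $2\omega^2$.

(b) Necessity follows from (a). Given $\varepsilon>0$, compactness provides linear functionals $\Psi_1,\dots,\Psi_k$, dominated by $\|\cdot\|$, with $\|u\|\le\max_j|\Psi_j(u)|+\varepsilon$ on $2\Theta$. Estimate each one as in (a), and choose a point of $\Theta$ minimizing the largest discrepancy. Its risk is at most $\varepsilon+C\sqrt k\,\omega(Q)$.

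(c) The trace is the Bayes risk under the prior $N(0,\Gamma)$, and it is attained by a linear estimator $UZ$ with $U$ Hilbert–Schmidt. The integrated risk of such an estimator is convex in $U$. It is affine and weak-$*$ continuous in $\Gamma$, since $J-UQ^{1/2}$ is compact. By the minimax theorem, the supremum in (c) is the squared minimax risk among linear estimators. This gives the upper bound.

Conversely, let $\rho>R(\mathcal G(Q))$. By (F1) and scaling, some estimator has risk at most $4\rho$ on $4\Theta_L$. This set has prior probability at least $15/16$, so the error exceeds $16\rho$ with overall probability at most $1/8$. Let $\zeta$ be a centred Gaussian vector with the posterior covariance. Anderson's inequality gives $\mathbf P(\|\zeta\|_2>16\rho)\le1/8$. Since $\mathbf E\|\zeta\|_2^4\le3(\mathbf E\|\zeta\|_2^2)^2$, the Paley–Zygmund inequality gives $\mathbf E\|\zeta\|_2^2\le C\rho^2$. $\square$

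For these smooth classes, part (b) takes the place of Vardi's connectivity condition. We next compute the rate for a design in which no two strata are connected.

**Theorem 3.3** *Let $d=1$, $r>1/2$ and $1\le p<\infty$. Let $\theta$ range over the mean-zero functions in a Hölder ball of order $r$. For $M\ge2$, let $g_m$ be the indicator of $I_m=[(m-1)/M,m/M]$, and let $n_m=N/M\ge1$. Then*
$$\inf_{\hat f}\sup_\theta\big(\mathbf E\|\hat f-f_\theta\|_p^2\big)^{1/2}\asymp\min\Big\{1,\ M(NM)^{-\frac r{2r+1}}+\frac M{\sqrt N}\Big\},$$
*with constants depending only on $r$, $p$ and the radius. In particular, uniformly consistent estimation is possible exactly when $M=o(N^{\min\{1/2,\,r/(r+1)\}})$.*

**Proof:** The class is admissible for any $s\in(1/2,r)$, so (2.2) and Theorem 3.2 apply. Here $Q(u)=N\sum_m\int_{I_m}(u-\bar u_m)^2$, where $\bar u_m$ is the mean of $u$ on $I_m$. Put $h_0=(NM)^{-1/(2r+1)}$ and $x_m=m/M$.

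For the lower bound we use Corollary 3.1(a). The function $a(x-1/2)$ has $Q=Na^2/(12M^2)$, so $\omega\ge c\min(1,M/\sqrt N)$. This suffices if $h_0>1/M$, because then $h_0^r\le N^{-1/2}$.

Suppose $h_0\le1/M$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $u$ be the centred version of the staircase
$$a\sum_{m=1}^M\chi\big((x-x_{m-1})/h_0\big),\qquad a=c\min(h_0^r,1/M).$$
Its $j$th derivative is $O(ah_0^{-j})$ for $j\ge1$, and $|u(x)-u(y)|\le a(1+M|x-y|)$. Hence $u$ lies in the Hölder ball when $c$ is small. Also $Q(u)\le NMh_0a^2\le1$. Finally, $u(x+1/M)=u(x)+a$ implies $\|u\|_1\ge\lfloor M/2\rfloor a/4$. Therefore $\omega\ge c\min(1,Mh_0^r)$.

For the upper bound, let $h=\min(h_0,1/M)$. For $x\in I_m$, choose a kernel $K_{m,x}$ supported on a subinterval of $I_m$ of length $h$ containing $x$. Choose it bounded by $C/h$ and reproducing at $x$ all polynomials of degree less than $r$. The function
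$$K^x=K_{m,x}-K_{m,x_{m-1}}+\sum_{j<m}(K_{j,x_j}-K_{j,x_{j-1}})$$
has integral zero on every stratum. So $\mathcal G(Q)$ provides an unbiased normal estimate of $\int K^x\theta$, with variance $\|K^x\|_2^2/N\le CM/(Nh)$. This integral is within $CMh^r$ of $\theta(x)-\theta(0)$.

After centring, we obtain an estimator of $\theta$ with $L_p$ risk at most $C(Mh^r+\sqrt{M/(Nh)})$. This is at most $C(Mh_0^r+M/\sqrt N)$. The estimator $0$ gives the bound $C$. $\square$

We finally show that the smoothness assumption is needed.

**Theorem 3.4** *Let $0<s\le d/2$ and $\Theta=\{\theta\in H:|\theta|_s\le1,\ \|\theta\|_\infty\le1\}$. There are a functional $\Psi(\theta)=\int w\theta$, with $w$ bounded, and a sequence of designs such that the minimax risk for $\Psi$ tends to zero in $\mathcal G(Q)$ and stays bounded away from zero in $\mathcal B$. The conclusions of Theorems 3.1 and 3.2 both fail on this parameter set.*

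**Proof:** Fix disjoint closed balls $A_0,A_1,O$ in the cube. Let $\Psi(\theta)$ be the mean of $\theta$ on $A_1$ minus its mean on $A_0$. Fix a smooth function $0\le\phi\le1$ equal to $1$ on $A_1$ and to $0$ on $A_0\cup O$. Take integers $b,k\ge2$, and put $n=k2^b$.

For $1\le j\le n$ and $1\le l<kb$, choose smooth functions $0\le\psi_{jl}\le1$ with disjoint supports in $O$, such that $\psi_{jl}=1$ on a ball $S_{jl}$ and $\sum\|\psi_{jl}\|_{H^s}\le1$. This is possible because $s\le d/2$: shrinking dilates of a bump function are bounded in $H^s$ and tend weakly to zero, so suitable convex combinations of them have arbitrarily small norm.

Put $S_{j0}=A_0$ and $S_{j,kb}=A_1$. For each $j$ and each $1\le l\le kb$, take a stratum of size one whose measure is the equal mixture of the uniform laws on $S_{j,l-1}$ and $S_{jl}$. The strata thus form $n$ paths from $A_0$ to $A_1$. The Cauchy–Schwarz inequality along each path gives $Q(u)\ge n\Psi(u)^2/(4kb)$. Hence $\mathcal G(Q)$ has an unbiased estimator of $\Psi$ with variance at most $4b2^{-b}$.

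For the lower bound in $\mathcal B$, consider the centred versions of
$$T\phi+\sum_{j,l}\theta_{jl}\psi_{jl},\qquad T\in\{0,T_0\},\quad|\theta_{jl}|\le2T_0.$$
They belong to $\Theta$ if $T_0\le1$ is a small constant independent of $b$ and $k$, and they have $\Psi=T$. Put $\theta_{j0}=0$ and $\theta_{j,kb}=T$. On this family, the indicators that observation $(j,l)$ falls in $S_{jl}$ are sufficient. They are independent, with log-odds $\theta_{jl}-\theta_{j,l-1}$.

Consider a block of $b$ indicators with log-odds $z\in\mathbf R^b$. The set of successes $S\subset[b]=\{1,\dots,b\}$ has law
$$P_z(S)=\exp\Big(\sum_{l\in S}z_l\Big)\Big/\prod_l(1+e^{z_l}).$$
If $\sum z_l=t$, then $P_z$ lies in the linear space $V_t=\{p:p([b])=e^tp(\emptyset)\}$, of dimension $2^b-1$.

On the hyperplane $\sum z_l=0$, the numerators with $S\ne[b]$ are distinct exponentials. They are therefore linearly independent on every relatively open set. So there are $2^b-1$ points $z^i$ of this hyperplane, of $\ell_1$ norm at most $T_0/2$, such that the $P_{z^i}$ form a basis of $V_0$. Let $\pi_0$ be uniform on these points, and let $p_0$ be the resulting mixture. On the hyperplane $P_z(\emptyset)^2=P_z(\emptyset)P_z([b])\le4^{-b}$, so $p_0(\emptyset)\le2^{-b}$.

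Let $p_t$ agree with $p_0$ except that
$$p_t(\emptyset)=\frac{2p_0(\emptyset)}{1+e^t},\qquad p_t([b])=\frac{2e^tp_0(\emptyset)}{1+e^t}.$$
This is a probability vector in $V_t$. For small $t$, the $P_{z^i+te_1}$ form a basis of $V_t$. The coordinates of $p_t$ in this basis sum to one, and they are positive by continuity. They define a prior $\pi_t$ on the points $z^i+te_1$ whose mixture is $p_t$. Moreover,
$$\chi^2(p_t,p_0)=2p_0(\emptyset)\tanh^2(t/2)\le2^{-b}t^2/2.$$

Given $b$, take $k$ so large that $t=T_0/k$ is small enough. Cut every path into $k$ blocks, and draw the increments of the blocks independently, all from $\pi_0$ or all from $\pi_t$. This gives two priors on the family above, with $T=0$ and $T=T_0$ respectively. The divergence between the two laws of the data is at most $nk\,2^{-b}t^2/2=T_0^2/2$. By (F3), under one of the priors every estimator errs by at least $T_0/2$ with probability at least $1/4$.

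Letting $b\to\infty$ proves the claim about risks. The risk in $\mathcal G(Q/\Lambda)$ also tends to zero for every fixed $\Lambda$. Since $\Psi$ is bounded on $\Theta$, the first inequality of Theorem 3.1 must fail for small $\varepsilon$. $\square$

**Remark 1:** If $0<B_1\le g_m\le B_2$ for all $m$, then $Q(u)$ is comparable to $N\|u\|_2^2$ on $H$. By Theorem 3.2, the minimax rates for admissible pairs are then those of a direct sample of size $N$, even when $M=N$. In Theorem 3.3, by contrast, the unknown constants cost a power of $M$. If they were known, giving each observation of stratum $m$ the weight $\mu_m/n_m$ in a kernel estimator would yield risk $O(N^{-r/(2r+1)})$ for every $M$.

**Remark 2:** The proofs of Theorems 3.1 and 3.2 use only that the $\nu_i$ are known probability measures. Thus they cover densities proportional to $f_0e^\theta$, where the known factor $f_0$ may vanish or be unbounded. They also cover Bradley–Terry comparisons on an arbitrary graph whose vertices are known points of the cube, with a score function in $\Theta_L$ and as few as one comparison per edge.

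**Remark 3:** We have assumed independence within strata. Independent samples are both positively and negatively associated, so the lower bounds remain valid for any associated model that contains the independent case. We do not prove upper bounds under association. The estimator of Lemma 2.1 is defined through nets, and no claim of computational efficiency is made.
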